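\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Corol}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\tb}{\boldsymbol\theta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Pp}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\n}{^{(n)}}

\title{On the most and least favourable alternatives\\ for axial tests of uniformity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Anderson--Stephens tests of uniformity for axial data use the extreme eigenvalues of the sample covariance matrix. Their local powers have been studied under bipolar and girdle alternatives. In this paper, we ask how these powers depend on the \emph{shape} of a general alternative. We show that the largest-eigenvalue test is at least as powerful against a shift matrix $\B$ as against a shift matrix $\A$, at every level and under every common rescaling, if and only if $\sum_i(\lambda_i(\A)-x)_+^2\le\sum_i(\lambda_i(\B)-x)_+^2$ for all real $x$. This rests on a result of independent interest: adding a GOE matrix preserves third-order stochastic dominance of spectra. Consequently, among all alternatives against which the Bingham test has a given power, the bipolar shape is the unique most favourable one and the girdle shape is the unique least favourable one. We deduce the worst-case power for large dimensions. We also obtain a test, with a normal critical value, that tells bipolar-like from girdle-like alternatives and remains valid arbitrarily close to uniformity.
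\end{abstract}

\noindent\emph{MSC:} Primary 62H11, 60E15; secondary 62F05, 60B20.\\
\emph{Keywords:} Axial data, deformed GOE, Dyson Brownian motion, least favourable alternatives, stochastic dominance, tests of uniformity.

\section{Introduction}

In directional statistics, observations are points of the unit sphere $\mathcal S^{p-1}$ of $\R^p$. When only the line through each observation is meaningful, as for crystal axes, the data are called \emph{axial} and are modelled by distributions that are invariant under $\mathbf x\mapsto-\mathbf x$; see Mardia and Jupp (2000). The analysis of a sample $\X_1,\dots,\X_n$ usually starts with a test of uniformity based on the eigenvalues of $\mathbf S_n=n^{-1}\sum_i\X_i\X_i'$. The Bingham (1974) test rejects when these eigenvalues are too dispersed. The two tests of Anderson and Stephens (1972) reject when the largest one is too large or when the smallest one is too small. They were designed, respectively, for \emph{bipolar} distributions, which concentrate about an axis, and for \emph{girdle} distributions, which concentrate about an equator.

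The null limits of the Anderson--Stephens statistics were studied by Kuriki and Takemura (2004). The non-null theory is due to Cutting, Paindaveine and Verdebout (2020), hereafter CPV. They showed that, under contiguous rotationally symmetric alternatives, these statistics converge to the extreme eigenvalues of a traceless Gaussian matrix with a single spike. In simulations, they found that each test detects both types of alternatives and does better against the type it was designed for. They also suggested combining several tests to get an indication of the underlying shape. High-dimensional power results for other tests against axial alternatives followed in Cutting, Paindaveine and Verdebout (2022), Jiang and Pham (2025) and Pham (2026).

Axial data need not be rotationally symmetric, and practitioners place samples on a whole range of shapes between the bipolar and the girdle ones (Woodcock, 1977). This raises the following question. \emph{Among all departures from uniformity of a given severity, which does an Anderson--Stephens test detect best, and which worst?} A general local alternative acts on $\mathbf S_n$ through a traceless symmetric matrix $\A$. The natural measure of severity is the Frobenius norm of $\A$, which determines the power of the Bingham test. The problem is thus to compare the largest eigenvalues of two deformed Gaussian matrices whose deformations have the same trace and the same norm.

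The comparison results we know of do not apply. One group of results orders spectra coordinatewise; see Das Gupta, Anderson and Mudholkar (1964), Section~4.3 of Anderson, Guionnet and Zeitouni (2010) and, for recent work on Wishart matrices, the preprint arXiv:2612.44485. Another group uses convexity and orders spectra by majorization (Mudholkar, 1966; Eaton and Perlman, 1974). Two different spectra with the same trace and norm are never comparable in either order. Closest in spirit are Hall, Kanter and Perlman (1980) and Pinelis (2014), who do compare shifts of equal length, for sets that share the symmetries of a cube. Their arguments use the independence of the coordinates of a Gaussian vector, which eigenvalues do not have. In particular, we know of no earlier proof even of the comparison between the bipolar and girdle cases observed by CPV.

We show that the relevant order is third-order stochastic dominance of the spectra, and that it is both sufficient and necessary. The order itself is classical (Whitmore, 1970, in mirror-image form). Its restriction to vectors with given sum and sum of squares was studied by C\^{\i}rtoaje (2007) and Brady (2011), and we borrow from the latter the idea of moving three coordinates at a time. Our contribution is that the eigenvalue dynamics of Dyson (1962) preserves this order. The proof combines a commutation identity with a minimum principle adapted from R\"osler (1998).

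The paper is organized as follows. In Section~\ref{sec:alt}, we describe general local alternatives and the order on their shapes. In Section~\ref{sec:comp}, we state the comparison theorem for deformed Gaussian matrices. In Section~\ref{sec:power}, we characterize when one alternative is easier to detect than another, identify the extreme alternatives, and compare with the Bingham test. In Section~\ref{sec:shape}, we construct a test for the shape. Section~\ref{sec:final} gives final comments, and the proofs are collected in two appendices.

\section{General axial alternatives and their shapes}
\label{sec:alt}

Let $\mathcal M_p$ be the space of real symmetric $p\times p$ matrices, $p\ge2$, with inner product $\tr[\A\B]$ and norm $\|\cdot\|$. Write $\lambda_1(\M)\ge\dots\ge\lambda_p(\M)$ for the eigenvalues of $\M$. Let $\M^\circ:=\M-(\tr\M/p)\I$ be the projection of $\M$ onto the subspace $\mathcal M_p^\circ$ of traceless matrices, which has dimension $d_p:=p(p+1)/2-1$. Throughout, $\G$ is a standard Gaussian element of $\mathcal M_p$, that is, a GOE matrix whose entries have variance $1$ on the diagonal and $1/2$ off it.

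Put $\Y\n:=\sqrt n(p\mathbf S_n-\I)$ and $\sigma_p^2:=2p/(p+2)$. The Bingham test and the Anderson--Stephens tests $\phi_+$ and $\phi_-$ reject uniformity for large values of, respectively,
\[
Q\n:=\|\Y\n\|^2/\sigma_p^2,\qquad T_+\n:=\lambda_1(\Y\n),\qquad T_-\n:=-\lambda_p(\Y\n).
\]
A \emph{local alternative} is a sequence of hypotheses under which the observations are independent with density $1+h_n/\sqrt n$ with respect to the uniform distribution, where the even functions $h_n$ converge in $L^2$ to some $h$. With $\E_0$ denoting expectation under uniformity, its \emph{shift} is
\[
\A:=\E_0[h(\X)(p\X\X'-\I)]\in\mathcal M_p^\circ .
\]
The mean of $\Y\n$ converges to $\A$. For $\M\in\mathcal M_p^\circ$, the variance of the bounded variable $p\X_1'\M\X_1$ converges to its null value $\sigma_p^2\|\M\|^2$. The central limit theorem therefore gives
\begin{equation}\label{limit}
\Y\n\stackrel{\mathcal D}{\to}\Y_\A:=\A+\sigma_p\G^\circ .
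\end{equation}
Every $\A\in\mathcal M_p^\circ$ occurs as a shift: take the Bingham densities proportional to $\exp\{(p+2)\mathbf x'\A\mathbf x/(2\sqrt n)\}$. The alternatives of CPV have densities proportional to $f(\tau p(\mathbf x'\tb)^2/\sqrt n)$, with $\tb\in\mathcal S^{p-1}$ and $f(0)=f'(0)=1$. Their shift is $2\tau(p\tb\tb'-\I)/(p+2)$, which is a multiple of the unit-norm matrix
\[
\W:=\frac{p\tb\tb'-\I}{\sqrt{p(p-1)}}\,\cdot
\]
We call $\|\A\|$ the \emph{severity} of $\A$. For $r>0$, we call $r\W$ a \emph{bipolar} shift and $-r\W$ a \emph{girdle} shift. The choice of $\tb$ will play no role.

The distribution function of $\lambda_1(\Y_{\mathbf 0})$ increases continuously and strictly from $0$ to $1$ on $[0,\infty)$. Let $c_\alpha$ be its upper $\alpha$-quantile. At asymptotic level $\alpha$, the tests $\phi_+$ and $\phi_-$ have asymptotic powers
\[
\pi^+_\alpha(\A):=\Pp[\lambda_1(\Y_\A)>c_\alpha]\qquad\text{and}\qquad\pi^-_\alpha(\A)=\pi^+_\alpha(-\A).
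\]
The statistic $Q\n$ is asymptotically $\chi^2_{d_p}(\|\A\|^2/\sigma_p^2)$, so the asymptotic power of the Bingham test is a function $\pi_\alpha^{\rm Bing}(\|\A\|)$ of the severity alone.

To compare shapes, define, for $\A\in\mathcal M_p$,
\[
g_\A(x):=\sum_{i=1}^p(\lambda_i(\A)-x)_+^2,\qquad x\in\R .
\]
This function determines the spectrum of $\A$. We write $\A\preceq\B$ if $g_\A\le g_\B$ on $\R$, and $\A\prec\B$ if in addition the two spectra differ. This relation is implied by majorization of the spectra. It is unchanged when both matrices are multiplied by the same positive number or translated by the same multiple of $\I$.

\begin{Lem}\label{lem:order}
(i) If $\A\preceq\B$, then $\lambda_1(\A)\le\lambda_1(\B)$ and $\tr\A\le\tr\B$. If moreover the traces are equal, then $\|\A\|\le\|\B\|$. If the norms are equal too, then $-\B\preceq-\A$.
(ii) If $\A\in\mathcal M_p^\circ$, then $s\A\preceq t\A$ for $0\le s\le t$, and $-\|\A\|\W\preceq\A\preceq\|\A\|\W$.
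\end{Lem}

The last statement is a case of the equal variable principle of C\^{\i}rtoaje (2007); see also Theorem~5.2 in Brady (2011). We include a short proof in Appendix~\ref{appA}.

\section{A comparison theorem for deformed Gaussian matrices}
\label{sec:comp}

Our main result involves no asymptotics and no restriction on the traces.

\begin{Theor}\label{th:main}
For $\A,\B\in\mathcal M_p$, the following are equivalent:
\begin{itemize}
\item[(i)] $\A\preceq\B$;
\item[(ii)] for every $\sigma>0$, there is a coupling $(\M,\tilde\M)$ of $\A+\sigma\G$ and $\B+\sigma\G$ such that $\M\preceq\tilde\M$ almost surely;
\item[(iii)] for every $\sigma>0$ and $x\in\R$, $\ \Pp[\lambda_1(\A+\sigma\G)>x]\le\Pp[\lambda_1(\B+\sigma\G)>x]$.
\end{itemize}
\end{Theor}

The number $g_\A(x)$ is the squared distance from $\A$ to the cone $\{\M:\lambda_1(\M)\le x\}$. The equivalence of (i) and (iii) thus says that the Gaussian probabilities of all these cones are ordered, at all noise levels, exactly when the distances to them are ordered.

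Third-order dominance is the last order of its kind that is preserved by Gaussian noise. To see this, take $\A=\diag(1,1,-1,-1)$ and $\B=\diag(\sqrt2,0,0,-\sqrt2)$. Then $\sum_i(\lambda_i(\A)-x)_+^k\le\sum_i(\lambda_i(\B)-x)_+^k$ for all $x$ when $k=3$, hence, by integration, for every integer $k\ge3$. Couplings preserving such an inequality would give (iii). This is impossible, since $g_\A(-1)=8>5+2\sqrt2=g_\B(-1)$.

For the limit in (\ref{limit}), the theorem takes the following form.

\begin{Corol}\label{cor:coupling}
Let $\A,\B\in\mathcal M_p^\circ$ with $\A\preceq\B$. Then $\Y_\A$ and $\Y_\B$ can be coupled so that $\Y_\A\preceq\Y_\B$ almost surely. If $\|\A\|=\|\B\|$, this coupling satisfies, almost surely,
\[
\|\Y_\A\|=\|\Y_\B\|,\qquad\lambda_1(\Y_\A)\le\lambda_1(\Y_\B),\qquad\lambda_p(\Y_\A)\le\lambda_p(\Y_\B).
\]
\end{Corol}

In the limit, moving the shape upwards at fixed severity therefore leaves the Bingham statistic unchanged, increases $T_+\n$ and decreases $T_-\n$, all on the same probability space.

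\section{The one-sided tests: most and least favourable alternatives}
\label{sec:power}

We can now say exactly when one alternative is easier for $\phi_+$ than another. Replacing a shift $\A$ with $t\A$ amounts to multiplying the sample size by $t^2$, so it is natural to ask for a comparison that holds for every $t$. The results for $\phi_-$ follow by changing the signs of all shifts.

\begin{Theor}\label{th:power}
Let $\A,\B\in\mathcal M_p^\circ$. Then
\[
\pi_\alpha^+(t\A)\le\pi_\alpha^+(t\B)\quad\text{for all }t>0\text{ and all }\alpha\in(0,1)
\]
if and only if $\A\preceq\B$. If $\A\prec\B$, then all these inequalities are strict.
\end{Theor}

Together with Lemma~\ref{lem:order}(ii), this immediately answers the question raised in the introduction.

\begin{Corol}\label{cor:extreme}
Fix $p\ge3$, $\alpha\in(0,1)$ and $r>0$. For every $\A\in\mathcal M_p^\circ$ with $\|\A\|=r$,
\begin{equation}\label{extreme}
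\alpha<\pi_\alpha^+(-r\W)\le\pi_\alpha^+(\A)\le\pi_\alpha^+(r\W).
\end{equation}
The second (resp., third) inequality is strict unless $\A$ has the same spectrum as $-r\W$ (resp., $r\W$). In particular, $\pi_\alpha^+(r\W)>\pi_\alpha^+(-r\W)=\pi_\alpha^-(r\W)$.
\end{Corol}

This proves the pattern seen in the simulations of CPV, at every level and severity and in every dimension $p\ge3$. (For $p=2$, the bipolar and girdle shapes coincide.) It also shows that their two rotationally symmetric power curves bound the power curve of $\phi_+$ in every other direction.

By Corollary~\ref{cor:coupling}, the last two inequalities in (\ref{extreme}) hold for any test in the limit model whose statistic is nondecreasing for $\preceq$. An example is the statistic $\int\exp(\kappa\tb'\Y\tb)\,d\tb$, with $\kappa>0$, which gives the most powerful invariant test against a bipolar shift. Indeed, after a translation that makes $\Y$ positive definite, each moment $\int(\tb'\Y\tb)^m\,d\tb$ is a polynomial with nonnegative coefficients in the traces $\tr[\Y^j]$, and these traces are nondecreasing for $\preceq$ on positive definite matrices.

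We next compare $\phi_+$ with the Bingham test.

\begin{Theor}\label{th:bing}
Fix $p\ge3$ and $\alpha\in(0,1)$. (i) For every $r>0$, $\pi_\alpha^+(-r\W)<\pi_\alpha^{\rm Bing}(r)$. (ii) The difference $\pi_\alpha^+(r\W)-\pi_\alpha^{\rm Bing}(r)$ is negative for all small $r>0$ and positive for all large $r$.
\end{Theor}

The advantage of $\phi_+$ reported by CPV for bipolar alternatives therefore holds for severe alternatives but not for very weak ones. The argument for small $r$ is the classical one for locally best invariant tests; see John (1971).

Knowing the least favourable shape also allows us to evaluate the worst-case power for large $p$. Here $n$ goes to infinity first.

\begin{Theor}\label{th:largep}
Fix $\alpha\in(0,1)$ and let $r_p\ge0$ satisfy $r_p/p^{5/6}\to\rho\in[0,\infty)$. Then, as $p\to\infty$,
\[
\inf\big\{\pi_\alpha^+(\A):\A\in\mathcal M_p^\circ,\ \|\A\|\ge r_p\big\}\to1-F_1\big(F_1^{-1}(1-\alpha)-\rho\big),
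\]
where $F_1$ is the GOE Tracy--Widom distribution function.
\end{Theor}

The Bingham test has non-trivial power at severities of order $p^{1/2}$. To guarantee a given power against all shapes, $\phi_+$ thus needs of the order of $p^{2/3}$ times as many observations.

\section{Bipolar or girdle: a test for the shape}
\label{sec:shape}

Call a shift $\A$ \emph{girdle-like} if $\A\preceq-\A$, and \emph{bipolar-like} if $-\A\preceq\A$. By Theorem~\ref{th:power}, $\A$ is girdle-like exactly when $\phi_-$ is at least as powerful as $\phi_+$ against every positive multiple of $\A$, at every level. The class $\mathcal G_p$ of girdle-like shifts contains $\mathbf 0$, all girdle shifts, and all shifts whose spectrum is symmetric about zero.

A simple rule would be to declare the data bipolar when uniformity is rejected and $T_+\n>T_-\n$. This rule does not control the error over $\mathcal G_p$: under the shift $r\diag(1,0,\dots,0,-1)$, it makes that declaration with probability tending to $1/2$ as $r\to\infty$. A valid rule must deal with the fact that the limit law of $T_+\n-T_-\n$ depends on the spectrum of $\A$, which cannot be estimated consistently. The comparison theorem provides a sharp critical value that does not depend on $\A$. We write $z_\alpha$ for the upper $\alpha$-quantile of the standard normal distribution function $\Phi$.

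\begin{Theor}\label{th:shape}
Fix $p\ge3$ and $\alpha\in(0,1/2)$. Under a local alternative with shift $\A$, the probability that
\begin{equation}\label{shapetest}
T_+\n-T_-\n>2z_\alpha\sqrt{\frac{p-2}{p+2}}
\end{equation}
converges to a limit $\beta(\A)$, and the following hold.
\begin{itemize}
\item[(i)] $\sup_{\A\in\mathcal G_p}\beta(\A)=\alpha$.
\item[(ii)] If $\A\preceq\B$ and $\|\A\|=\|\B\|$, then $\beta(\A)\le\beta(\B)$.
\item[(iii)] If $\lambda_1(\A)+\lambda_p(\A)>0$, in particular if $\A$ is bipolar, then $\beta(t\A)\to1$ as $t\to\infty$.
\end{itemize}
\end{Theor}

Exchanging $T_+\n$ and $T_-\n$ gives a test of the hypothesis that the shift is bipolar-like.

The case $p=3$ is especially simple. Two $3\times3$ matrices with equal traces and equal norms satisfy $\A\preceq\B$ if and only if $\lambda_1(\A)\le\lambda_1(\B)$ (Brady, 2011, Corollary~4.1). Hence $\mathcal G_3=\{\A\in\mathcal M_3^\circ:\lambda_2(\A)\ge0\}$, and part (iii) covers every shift outside $\mathcal G_3$. The rejection region (\ref{shapetest}) then reads $\sqrt n\,(1-3\lambda_2(\mathbf S_n))>2z_\alpha/\sqrt5$.

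\section{Final comments and open questions}
\label{sec:final}

We have characterized how the local power of the one-sided Anderson--Stephens tests depends on the alternative. The bipolar and girdle alternatives turn out to be the two extreme cases, so their power curves give exact bounds for all local axial alternatives. The same comparison leads to a statement about shape with a guaranteed local error rate. Theorem~\ref{th:main} also holds for Hermitian matrices and GUE noise: the only change in the proof is that the operator $C$ in (\ref{heat}) is doubled.

Two questions remain open. The first concerns the two-sided test of CPV, based on $\max(T_+\n,T_-\n)$. This statistic is not monotone for $\preceq$, so our results do not cover it. We expect its power at fixed severity to be largest at $\pm r\W$, but we have not proved this. The second is whether the ordering of powers has an exact finite-sample version, for instance under Bingham distributions.

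\appendix

\section{Proofs of Lemma~\ref{lem:order}, Theorem~\ref{th:main} and Corollary~\ref{cor:coupling}}
\label{appA}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
(i) The function $g_\A$ vanishes exactly on $[\lambda_1(\A),\infty)$, and it equals $\|\A\|^2-2x\tr\A+px^2$ for $x\le\lambda_p(\A)$. This gives the three inequalities. The last claim follows from $g_\A(x)+g_{-\A}(-x)=\|\A-x\I\|^2$.

(ii) The function $t\mapsto g_{t\A}(x)$ is convex, with derivative $2(-x)_+\tr\A=0$ at $t=0$. Hence it is nondecreasing on $[0,\infty)$.

Now let $\B:=\|\A\|\W$. Its eigenvalues are $u:=\|\A\|\sqrt{(p-1)/p}$, once, and $v:=-u/(p-1)$, with multiplicity $p-1$. For a unit vector $\mathbf e$, we have $\mathbf e'\A\mathbf e=\tr[\A(\mathbf e\mathbf e'-\I/p)]$, so that
\begin{equation}\label{l1bound}
\lambda_1(\A)\le\|\A\|\sqrt{(p-1)/p}.
\end{equation}
Thus $g_\A=g_\B=0$ on $[u,\infty)$. For $x\le v$, we have $g_\A(x)\le\|\A-x\I\|^2=\|\B-x\I\|^2=g_\B(x)$. On $[v,u]$, the function $\sqrt{g_\B(x)}=u-x$ is affine, whereas $\sqrt{g_\A}$ is convex, being the Euclidean norm of a vector of nonnegative convex functions. So $g_\A\le g_\B$ there too, and $\A\preceq\B$. Applying this to $-\A$ and using (i) gives $-\B\preceq\A$.
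\end{proof}

The proof of Theorem~\ref{th:main} requires three lemmas. We identify $a\in\R^p$ with $\diag(a)$, and we let $\Omega$ be the set of vectors with distinct coordinates. For a nonempty $S\subset\{1,\dots,p\}$, define the vector field
\[
D_S:=\sum_{i\in S}\frac{1}{\prod_{j\in S\setminus\{i\}}(a_i-a_j)}\,\partial_i
\]
at all points where the $a_i$, $i\in S$, are distinct. We abbreviate $D_{\{i,j\}}$ to $D_{ij}$. If $F(a)=\sum_i\varphi(a_i)$, then $D_SF$ is the divided difference of $\varphi'$ at the nodes $a_i$, $i\in S$. Hence
\begin{equation}\label{divdiff}
D_S\sum_i\varphi(a_i)\ge0\quad\text{if $|S|\le3$ and $\varphi'$ is nonnegative, nondecreasing and convex.}
\end{equation}
For $S=\{i\}$, $\{i,j\}$ or $\{i,j,k\}$, let $V_S$ be $1$, $a_i-a_j$ or $(a_i-a_j)(a_i-a_k)(a_j-a_k)$, respectively. Then $V_SD_S$ is, respectively,
\begin{equation}\label{killing}
\partial_i,\qquad\partial_i-\partial_j,\qquad(a_j-a_k)\partial_i+(a_k-a_i)\partial_j+(a_i-a_j)\partial_k .
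\end{equation}
The first two fields generate translations. The third generates rotations of $(a_i,a_j,a_k)$ about the axis $(1,1,1)$, which preserve the sum and the sum of squares.

A \emph{move of order} $1$, $2$ or $3$ from $a$ is the integral curve $a(s)$, for small $s\ge0$, of the corresponding field in (\ref{killing}), with $a(0)=a$. For order $2$ we require $a_i\ge a_j$, and for order $3$ we require $a_i\ge a_j>a_k$. For small $s>0$, the moving coordinates are strictly ordered, so that every $C^1$ function $F$ satisfies
\begin{equation}\label{along}
\frac{d}{ds}F(a(s))=V_S(a(s))\,D_SF(a(s)),\qquad V_S(a(s))>0 .
\end{equation}
By (\ref{divdiff}) with $\varphi(y)=(y-x)_+^2$, and because the largest moving coordinate increases, we have $a\prec a(s)$ for small $s>0$.

The first lemma extends Theorem~6.2 and Corollary~6.3 of Brady (2011), which treat equal sums and equal sums of squares.

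\begin{Lem}\label{lem:moves}
(i) If $a\prec b$, there is a move from $a$ such that $a(s)\preceq b$ for all small $s>0$. If $\sum_ia_i=\sum_ib_i$, this move is of order $2$ or $3$.
(ii) Let $F$ be a symmetric $C^1$ function on $\R^p$ with $D_SF\ge0$ whenever $|S|\le3$. Then $a\preceq b$ implies $F(a)\le F(b)$.
\end{Lem}

\begin{proof}
(i) The function $H:=g_b-g_a$ is nonnegative, $C^1$ and piecewise quadratic. It vanishes for large $x$, but not identically. Except at finitely many points, $H''=2m$, where
\[
m(x):=\#\{i:b_i>x\}-\#\{i:a_i>x\}.
\]
The integer-valued step function $m$ vanishes near $-\infty$. It jumps upwards only at coordinates of $a$, and by at most their multiplicity.

Let $(l,r)$ be the leftmost component of $\{H>0\}$, where $-\infty\le l<r<\infty$. Every zero of $H$ is a zero of $H'$, so $m\ge1$ immediately to the left of $r$. In each case below, we move only coordinates smaller than $r$. We fix $r'<r$ larger than all of them and put $\delta_s:=g_{a(s)}-g_a$. For small $s$, we have $\delta_s=0$ on $[r',\infty)$. It therefore suffices to show that $\delta_s\le H$ on $(-\infty,r']$. Below, $c$ and $K$ are positive constants.

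\emph{Case 1: $\sum_ia_i<\sum_ib_i$.} Then $l=-\infty$ and $H$ grows linearly at $-\infty$. Since $m$ rises from $0$ to at least $1$ on $(-\infty,r)$, there is a coordinate $a_i<r$. Apply the move of order $1$ to it. On $(-\infty,r']$, we have $H(x)\ge c(1+|x|)$ and $\delta_s(x)\le Ks(1+|x|)$, which gives the claim.

\emph{Case 2: equal sums and $\|a\|<\|b\|$.} Then $l=-\infty$ and $H$ is a positive constant near $-\infty$. Hence $\int_l^rm=0$, and $m\le-1$ somewhere in $(l,r)$. From there, $m$ rises by at least $2$ before $r$, so two coordinates $a_j\le a_i$ lie in $(l,r)$. Apply the move of order $2$ to them. On $(-\infty,r']$, we have $H\ge c$. We also have $\delta_s\le Ks$, because $\partial_s\delta_s(x)\le2(a_i-a_j+2s)$.

\emph{Case 3: equal sums and equal norms.} Then $l$ is finite and $H=0$ on $(-\infty,l]$. Thus $m=0$ to the left of $l$ and $m\ge1$ immediately to its right, so that $a_k=l$ for some $k$. Again $\int_l^rm=0$, so two coordinates $a_j\le a_i$ lie in $(l,r)$. Apply the move of order $3$ to $(a_i,a_j,a_k)$. Since it preserves the sum and the sum of squares,
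\[
\delta_s(x)=\sum_{h\in\{i,j,k\}}\big\{(x-a_h)_+^2-(x-a_h(s))_+^2\big\}.
\]
Choose $\eta\in(0,a_j-l)$ such that $m\ge1$ on $(l,l+\eta)$. For $x\le l+\eta$, the display gives $\delta_s(x)\le(x-l)_+^2\le H(x)$. On $[l+\eta,r']$, we have $H\ge c$ and $\delta_s\le Ks$.

By Lemma~\ref{lem:order}(i), these three cases are exhaustive.

(ii) The set $\{y\in\R^p:a\preceq y\preceq b,\ F(y)\ge F(a)\}$ is closed and contains $a$. It is bounded, because its elements satisfy $\max_iy_i\le\max_ib_i$ and $\sum_iy_i\ge\sum_ia_i$. Let $y$ maximize $\sum_ie^{y_i}=\frac12\int g_y(x)e^x\,dx$ over this set. Suppose that $y\prec b$. By (\ref{along}), the move from $y$ given by (i) stays in the set, and it strictly increases the integral. This is a contradiction. Hence $y$ is a permutation of $b$, and $F(b)=F(y)\ge F(a)$.
\end{proof}

Let $U(t,\M)$ be a smooth solution of the heat equation $\partial_tU=\frac12\Delta U$ on $\mathcal M_p$ that is invariant under orthogonal conjugation. Then $u(t,a):=U(t,\diag(a))$ is symmetric in $a$. By the classical formula for the radial part of the Laplacian (Dyson, 1962), it satisfies, on $\Omega$,
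\begin{equation}\label{heat}
\partial_tu=\tfrac12\mathcal Lu,\qquad\mathcal L:=\nabla^2+C,\qquad\nabla^2:=\sum_i\partial_i^2,\qquad C:=\sum_{i<j}D_{ij}.
\end{equation}
The next lemma is the key step. It shows that the functions $D_Su$, for a given size $|S|\le3$, solve a closed system whose coupling coefficients are nonnegative.

\begin{Lem}\label{lem:comm}
Let $1\le|S|\le3$. For $i\in S$ and $l\notin S$, write $S^{il}:=(S\setminus\{i\})\cup\{l\}$. Then, on $\Omega$,
\[
D_S\mathcal L=\Big(\mathcal L+2\sum_{i<j,\ i,j\in S}D_{ij}\Big)D_S+\sum_{i\in S,\ l\notin S}\frac{D_{S^{il}}-D_S}{(a_i-a_l)^2}\,\cdot
\]
\end{Lem}

For $|S|=1$, this is the familiar linearization of Dyson's dynamics. The last sum has the form of the generator of the fermionic eigenvector moment flow of Benigni (2021).

\begin{proof}
The fields in (\ref{killing}) generate isometries, so they commute with $\nabla^2$. The polynomial $V_S$ is harmonic, and $\nabla V_S\cdot\nabla=V_S\sum_{i<j,\,i,j\in S}D_{ij}$. Therefore, for smooth $F$,
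\[
V_SD_S\nabla^2F=\nabla^2(V_SD_SF)=V_S\Big(\nabla^2+2\sum_{i<j,\ i,j\in S}D_{ij}\Big)D_SF .
\]
It remains to show that
\begin{equation}\label{bracket}
D_SC-CD_S=\sum_{i\in S,\ l\notin S}\frac{D_{S^{il}}-D_S}{(a_i-a_l)^2}\,\cdot
\end{equation}

Write $P_T(z):=\prod_{i\in T}(z-a_i)$ and $P:=P_{\{1,\dots,p\}}$. Both sides of (\ref{bracket}) are vector fields. On $\Omega$, the polynomials $\partial_iP=-P/(z-a_i)$ are linearly independent, so it is enough to check that both sides agree when applied to $P(z)$ for all $z$.

The partial fraction expansion of $1/P_T$ gives $D_TP=-P_{T^c}$ for every nonempty $T$. In particular, $CP=-\frac12P''$, where primes denote derivatives in $z$. Hence $D_SCP=\frac12P_{S^c}''$. Next, $CD_SP=-CP_{S^c}$. In this expression, the pairs within $S$ contribute nothing, the pairs within $S^c$ contribute $\frac12P_{S^c}''$, and a pair $i\in S$, $l\notin S$ contributes $-P_{S^c\setminus\{l\}}/(a_i-a_l)$. Thus
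\[
(D_SC-CD_S)P=\sum_{i\in S,\ l\notin S}\frac{P_{S^c\setminus\{l\}}}{a_i-a_l}\,\cdot
\]
On the other hand,
\[
(D_{S^{il}}-D_S)P=\{(z-a_l)-(z-a_i)\}P_{S^c\setminus\{l\}}=(a_i-a_l)P_{S^c\setminus\{l\}},
\]
which proves (\ref{bracket}).
\end{proof}

The coefficients of this system are singular outside $\Omega$. The third lemma deals with this by writing the system as a single differential-difference equation on $\R^p$. We then argue as R\"osler (1998) does for Dunkl Laplacians.

\begin{Lem}\label{lem:min}
Let $u$ be smooth on $[t_1,t_2]\times\R^p$, where $t_1<t_2$, and symmetric in $a$. Assume that each derivative of $u$ is bounded by a polynomial in $\|a\|$, and that $u$ solves (\ref{heat}) on $\Omega$. Let $1\le|S|\le3$. Then $w:=D_Su$ extends smoothly to $[t_1,t_2]\times\R^p$, and:
\begin{itemize}
\item[(i)] if $w(t_1,\cdot)\ge0$, then $w\ge0$;
\item[(ii)] if in addition $w(t_1,\cdot)$ is not identically zero, then $w(t_2,\cdot)>0$ on $\R^p$.
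\end{itemize}
\end{Lem}

\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_p$ be the canonical basis of $\R^p$ and put $a^{ij}(v):=a-v(a_i-a_j)(\mathbf e_i-\mathbf e_j)$. Then $a^{ij}:=a^{ij}(1)$ is the vector $a$ with coordinates $i$ and $j$ exchanged. The operator
\[
R_{ij}F(a):=\frac{F(a)-F(a^{ij})}{a_i-a_j}=\int_0^1\big((\partial_i-\partial_j)F\big)(a^{ij}(v))\,dv
\]
preserves the class of smooth functions with polynomially bounded derivatives. Since $u$ is symmetric, $D_{ij}u=R_{ij}\partial_iu$ and $D_{\{i,j,k\}}u=R_{jk}D_{ij}u$. So $w$ belongs to that class.

For a $C^2$ function $F$, Taylor's formula shows that
\[
J_{ij}F(a):=D_{ij}F(a)+\frac{F(a^{ij})-F(a)}{(a_i-a_j)^2}=\int_0^1(1-v)\big((\partial_i-\partial_j)^2F\big)(a^{ij}(v))\,dv
\]
extends continuously to $\R^p$. By symmetry of $u$, we have $w(t,a^{il})=D_{S^{il}}u(t,a)$ if $i\in S$ and $l\notin S$, whereas $w(t,a^{ij})=w(t,a)$ if $i$ and $j$ are both in $S$ or both outside $S$. Lemma~\ref{lem:comm} therefore gives, on $\Omega$ and then by continuity on $\R^p$,
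\[
\partial_tw=\tfrac12\mathcal Kw,\qquad\mathcal K:=\nabla^2+\sum_{i<j}k_{ij}J_{ij},
\]
where $k_{ij}=3$ if $i,j\in S$ and $k_{ij}=1$ otherwise.

At a global minimizer $a$ of any $C^2$ function $F$, we have $\mathcal KF(a)\ge0$. Indeed, $\nabla^2F(a)\ge0$. Moreover, $J_{ij}F(a)\ge0$, by the first expression for $J_{ij}$ if $a_i\neq a_j$, and by the second if $a_i=a_j$.

(i) We prove a more general statement. Let $F(t,a)$ be $C^1$ in $t$, $C^2$ in $a$ and polynomially bounded, with $(\partial_t-\frac12\mathcal K)F\ge0$ and $F(t_1,\cdot)\ge0$. We claim that $F\ge0$.

Take $\psi(a):=(1+\|a\|^2)^N$, with $N$ so large that $F/\psi\to0$ as $\|a\|\to\infty$, uniformly in $t$. Since $J_{ij}\psi=2N(1+\|a\|^2)^{N-1}$, we have $\mathcal K\psi\le K\psi$ for some $K>0$. For $\varepsilon>0$, the function $F_\varepsilon:=F+\varepsilon e^{Kt}\psi$ satisfies $(\partial_t-\frac12\mathcal K)F_\varepsilon>0$. It is positive at time $t_1$, and at all times outside a compact set. If it had a zero, consider one with the smallest time coordinate. There, $\partial_tF_\varepsilon\le0$ and $\mathcal KF_\varepsilon\ge0$, which is a contradiction. So $F_\varepsilon>0$, and the claim follows by letting $\varepsilon\to0$.

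(ii) Choose a closed ball, with centre $y_1$ and radius $\rho>0$, on which $w(t_1,\cdot)>0$. Fix any $y_2\in\R^p$ and let $\gamma$ be the affine path with $\gamma(t_1)=y_1$ and $\gamma(t_2)=y_2$. Put $q(t,a):=\rho^2-\|a-\gamma(t)\|^2$. We have $J_{ij}q=-2$, so the convexity of $y\mapsto y_+^3$ gives $J_{ij}(q_+^3)\ge3q_+^2J_{ij}q=-6q_+^2$. Moreover,
\[
\nabla^2(q_+^3)=24q_+(\rho^2-q_+)-6p\,q_+^2\qquad\text{and}\qquad|\partial_t(q_+^3)|\le6\rho\|\dot\gamma\|q_+^2 .
\]
Hence, for a constant $K'$ that does not depend on $\mu$,
\[
(\partial_t-\tfrac12\mathcal K)(e^{-\mu t}q_+^3)\le e^{-\mu t}q_+\big(-\mu q_+^2+K'q_+-12\rho^2\big).
\]
The right-hand side is nonpositive for $\mu$ large. For small $\varepsilon>0$, the statement proved in (i) then applies to $F=w-\varepsilon e^{-\mu t}q_+^3$. It gives $w(t_2,y_2)\ge\varepsilon e^{-\mu t_2}\rho^6>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
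(i)$\Rightarrow$(ii). Let $\xi$ be a standard normal variable. Enumerate as $\varphi_1,\varphi_2,\dots$ the functions $y\mapsto\E[(y-x+\varepsilon\xi)_+^2]$ with rational $x$ and rational $\varepsilon>0$. For such a function, $\tr\varphi_j(\M)=\E[g_\M(x-\varepsilon\xi)]$. Therefore,
\begin{equation}\label{countable}
\M\preceq\tilde\M\quad\text{if and only if}\quad\tr\varphi_j(\M)\le\tr\varphi_j(\tilde\M)\ \text{ for all }j .
\end{equation}
Each $\varphi_j'$ is nonnegative, nondecreasing and convex. Each $\varphi_j$ is entire, with at most quadratic growth on horizontal strips. Cauchy's formula on a rectangle around the spectrum then shows that $\M\mapsto\tr\varphi_j(\M)$ is smooth, with polynomially bounded derivatives.

Let $\chi:\R^m\to\R$ be bounded, smooth and coordinatewise nondecreasing, with bounded derivatives of all orders. Put
\[
\Psi(\M):=\chi\big(\tr\varphi_1(\M),\dots,\tr\varphi_m(\M)\big),\qquad U(t,\M):=\E[\Psi(\M+\sqrt t\,\G)].
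\]
The function $u(t,a)=U(t,\diag(a))$ satisfies the assumptions of Lemma~\ref{lem:min} on $[0,\sigma^2]$. By the chain rule and (\ref{divdiff}), $D_Su(0,\cdot)\ge0$ whenever $|S|\le3$. Lemma~\ref{lem:min}(i) gives $D_Su(\sigma^2,\cdot)\ge0$. By Lemma~\ref{lem:moves}(ii) and orthogonal invariance,
\[
\E[\Psi(\A+\sigma\G)]\le\E[\Psi(\B+\sigma\G)].
\]

By mollification, this inequality extends to all bounded Lipschitz nondecreasing $\chi$, and then, by monotone limits, to indicators of closed upper sets. Strassen's theorem states that two laws on $\R^m$ that are ordered on all such sets admit a coordinatewise ordered coupling; see Theorem~1 in Kamae, Krengel and O'Brien (1977). Using conditional distributions, we lift this coupling to a coupling of $\A+\sigma\G$ and $\B+\sigma\G$ under which the first $m$ inequalities in (\ref{countable}) hold almost surely. These couplings have fixed marginals, so they form a tight sequence. Each inequality in (\ref{countable}) defines a closed set. Hence all of them hold almost surely under any weak limit point, which proves (ii).

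(ii)$\Rightarrow$(iii). This follows from Lemma~\ref{lem:order}(i).

(iii)$\Rightarrow$(i). The set $E_x:=\{\M\in\mathcal M_p:\lambda_1(\M)\le x\}$ is the closure of its interior, so Laplace's method gives
\[
\lim_{\sigma\to0}2\sigma^2\log\Pp[\A+\sigma\G\in E_x]=-\min_{\M\in E_x}\|\A-\M\|^2 .
\]
To compute the minimum, we may take $\A=\diag(a)$. The diagonal entries of any $\M\in E_x$ are at most $x$, so $\|\A-\M\|^2\ge g_\A(x)$. Equality holds for the diagonal matrix with entries $\min(a_i,x)$. The limit is therefore $-g_\A(x)$, and (iii) yields $g_\A(x)\le g_\B(x)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coupling}]
Take the coupling $(\M,\tilde\M)$ of Theorem~\ref{th:main}(ii) with $\sigma=\sigma_p$. By Lemma~\ref{lem:order}(i), $\tr\M\le\tr\tilde\M$. Both traces have mean zero, so they are almost surely equal. Hence $\M^\circ\preceq\tilde\M^\circ$, and these two matrices are distributed as $\Y_\A$ and $\Y_\B$. The same lemma gives $\|\M^\circ\|^2\le\|\tilde\M^\circ\|^2$. If $\|\A\|=\|\B\|$, both sides have the same mean, so they are almost surely equal. The lemma then gives $-\tilde\M^\circ\preceq-\M^\circ$ as well, and the two eigenvalue inequalities follow.
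\end{proof}

\section{Proofs of Theorems~\ref{th:power} to~\ref{th:shape}}

\begin{proof}[Proof of Theorem~\ref{th:power}]
If $\A\preceq\B$, then $t\A\preceq t\B$, and the inequalities follow from Corollary~\ref{cor:coupling} and Lemma~\ref{lem:order}(i).

Conversely, assume that the inequalities hold. The critical value $c_\alpha$ ranges over $(0,\infty)$, and the largest eigenvalue of a nonzero traceless matrix is positive. Taking $t=\sigma_p/\sigma$, we see that $\lambda_1(\A+\sigma\G^\circ)$ is stochastically smaller than $\lambda_1(\B+\sigma\G^\circ)$ for every $\sigma>0$. Adding the variable $\sigma\tr\G/p$, which is independent of $\G^\circ$, preserves this ordering and gives statement (iii) of Theorem~\ref{th:main}. Hence $\A\preceq\B$.

We turn to strictness. Put $c:=c_\alpha>0$ and, for $t>0$,
\[
u(t,a):=\Pp\big[\lambda_1\big((\diag(a)+\sqrt t\,\G)^\circ\big)>c\big].
\]
This function comes from the heat flow of a bounded invariant function, so it satisfies the assumptions of Lemma~\ref{lem:min} on every compact interval of $(0,\infty)$. Let $|S|\in\{2,3\}$ and $w:=D_Su$. Moves of order $2$ and $3$ preserve the trace and satisfy $a\preceq a(s)$. By Corollary~\ref{cor:coupling} and rescaling, $u(t,a)\le u(t,a(s))$. Differentiating at $s=0$ for $a\in\Omega$ gives $w\ge0$ on $\Omega$, hence everywhere.

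Suppose that $w$ vanishes at some point $(t_2,a)$. By Lemma~\ref{lem:min}(ii), $w(t,\cdot)\equiv0$ for all $t<t_2$, so $u(t,\cdot)$ is constant along the integral curves of $V_SD_S$. By symmetry, we may take $S=\{1,2\}$ or $S=\{1,2,3\}$. Then one such curve contains both points
\[
y=\tfrac c2(1,-1,0,\dots,0),\qquad\tilde y=2c(1,-1,0,\dots,0)\qquad\text{if }|S|=2,
\]
or both points
\[
y=\tfrac{3c}4(1,1,-2,0,\dots,0),\qquad\tilde y=\tfrac{3c}4(2,-1,-1,0,\dots,0)\qquad\text{if }|S|=3.
\]
In both cases, $u(t,y)\to0$ and $u(t,\tilde y)\to1$ as $t\to0$. This contradiction shows that $w>0$ everywhere.

Now let $\A\prec\B$ be traceless, with spectra $a$ and $b$. Take the move of order $2$ or $3$ given by Lemma~\ref{lem:moves}(i). By (\ref{along}) and the weak inequality already proved, we have, for small $s>0$,
\[
\pi_\alpha^+(\A)=u(\sigma_p^2,a)<u(\sigma_p^2,a(s))\le u(\sigma_p^2,b)=\pi_\alpha^+(\B).
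\]
The same argument applies to any common positive multiple of $\A$ and $\B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bing}]
We work in the limit model, where the likelihood ratio of $\Y_\A$ to $\Y_{\mathbf 0}$ at $\Y$ is $\exp\{(\tr[\A\Y]-\|\A\|^2/2)/\sigma_p^2\}$.

(i) The average of this ratio over the sphere $\{\A\in\mathcal M_p^\circ:\|\A\|=r\}$ is an increasing function of $\|\Y\|$. By the Neyman--Pearson lemma, the average of $\pi_\alpha^+$ over this sphere is at most $\pi_\alpha^{\rm Bing}(r)$. By Corollary~\ref{cor:extreme}, the continuous function $\pi_\alpha^+$ is not constant on the sphere, and its minimum is $\pi_\alpha^+(-r\W)$. This minimum is therefore strictly below the average.

(ii) Let $E\subset\mathcal M_p^\circ$ be the acceptance region of $\phi_+$, let $R$ be the radius of the Bingham acceptance ball, and put $\rho:=c_\alpha\sqrt{p/(p-1)}$. Since $\tr[\W\Y]=\sqrt{p/(p-1)}\,\tb'\Y\tb$, the region $E$ lies in the half-space $\{\tr[\W\Y]\le\rho\}$. By (\ref{l1bound}), it contains the centred ball of radius $\rho$. As $p\ge3$, it also contains a neighbourhood of $-\rho\W$. Both tests have level $\alpha$, so $R>\rho$. In particular, the two tests differ on a nonempty open set.

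For $r>R$, the half-space gives $1-\pi_\alpha^+(r\W)\le\exp\{-(r-\rho)^2/(2\sigma_p^2)\}$. With $\eta:=(R-\rho)/3$, the Bingham acceptance region contains the ball of radius $\eta$ centred at $(R-\eta)\W$. Hence
\[
1-\pi_\alpha^{\rm Bing}(r)\ge K\exp\{-(r-\rho-\eta)^2/(2\sigma_p^2)\}
\]
for some $K>0$ that does not depend on $r$. This proves the claim for large $r$.

For small $r$, let $\psi$ be either test. Its power is a smooth, orthogonally invariant function on $\mathcal M_p^\circ$, so it equals $\alpha+\gamma_\psi\|\A\|^2+O(\|\A\|^3)$. Taking the Laplacian at $\A=\mathbf 0$ gives
\[
2d_p\gamma_\psi=\sigma_p^{-4}\,\E\big[\psi(\Y_{\mathbf 0})\|\Y_{\mathbf 0}\|^2\big]-\alpha d_p\sigma_p^{-2}.
\]
By the Neyman--Pearson lemma, the Bingham test is, up to null sets, the only test of size $\alpha$ that maximizes the right-hand side. Its coefficient $\gamma_\psi$ is thus strictly larger than that of $\phi_+$.
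\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:largep}]
By Lemma~\ref{lem:order}(ii) and Theorem~\ref{th:power}, the infimum equals $\pi_\alpha^+(-r_p\W)$. By Tracy and Widom (1996), $\sqrt2\,p^{1/6}(\lambda_1(\G)-\sqrt{2p})$ converges in distribution to $F_1$, which is continuous and strictly increasing. Put $m_p:=\sigma_p\sqrt{2p}$. Since $\sigma_p\to\sqrt2$ and $\tr\G/p=O_\Pp(p^{-1/2})$, the variable $p^{1/6}(\lambda_1(\Y_{\mathbf 0})-m_p)$ also converges in distribution to $F_1$. Hence $p^{1/6}(c_\alpha-m_p)\to F_1^{-1}(1-\alpha)$.

Now
\[
\lambda_1(\Y_{-r_p\W})=\frac{r_p}{\sqrt{p(p-1)}}+\Lambda_p,\qquad\Lambda_p:=\lambda_1\Big(\Y_{\mathbf 0}-r_p\sqrt{\tfrac p{p-1}}\,\tb\tb'\Big).
\]
The variable $\Lambda_p$ is at most $\lambda_1(\Y_{\mathbf 0})$, and at least the largest eigenvalue of the compression of $\Y_{\mathbf 0}$ to $\tb^\perp$. The compression of $\G$ is a GOE matrix of size $p-1$, and $\sqrt{2p}-\sqrt{2(p-1)}=o(p^{-1/6})$. Both bounds therefore converge in distribution to $F_1$ after centring by $m_p$ and scaling by $p^{1/6}$, and so does $\Lambda_p$. The result follows because $p^{1/6}r_p/\sqrt{p(p-1)}\to\rho$.
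\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shape}]
Let $H(\M):=\lambda_1(\M)+\lambda_p(\M)$ on $\mathcal M_p^\circ$, so that $T_+\n-T_-\n=H(\Y\n)$. The function $H$ is odd, positively homogeneous and Lipschitz. It is smooth on the open set of matrices with simple spectrum, whose complement is Lebesgue-null. Its gradient there is $\mathbf v_1\mathbf v_1'+\mathbf v_p\mathbf v_p'-(2/p)\I$, where $\mathbf v_1$ and $\mathbf v_p$ are the extreme unit eigenvectors. This gradient has norm $L:=\sqrt{2-4/p}>0$. Hence $H$ is $L$-Lipschitz and its level sets are null. The critical value in (\ref{shapetest}) equals $\sigma_pLz_\alpha$, so (\ref{limit}) gives
\[
\beta(\A)=\Pp[H(\Y_\A)>\sigma_pLz_\alpha].
\]
Part (ii) now follows from Corollary~\ref{cor:coupling}, and part (iii) from the bound $H(\Y_{t\A})\ge tH(\A)-\sigma_pL\|\G^\circ\|$.

For part (i), let $\A\in\mathcal G_p$. By Corollary~\ref{cor:coupling} with $\B=-\A$, the variable $H(\Y_\A)$ is stochastically smaller than $H(\Y_{-\A})$, which has the same law as $-H(\Y_\A)$. Thus $\Pp[H(\Y_\A)>0]\le\Pp[H(\Y_\A)<0]$, and so $\Pp[H(\Y_\A)\le0]\ge1/2$.

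The Gaussian isoperimetric inequality (Borell, 1975) states that, if a set has standard Gaussian measure at least $1/2$, then its closed $z$-neighbourhood has measure at least $\Phi(z)$ for every $z\ge0$. We apply it to the set $\{\M\in\mathcal M_p^\circ:H(\A+\sigma_p\M)\le0\}$. On the $z_\alpha$-neighbourhood of this set, $H(\A+\sigma_p\M)\le\sigma_pLz_\alpha$. Therefore $\beta(\A)\le\alpha$.

Finally, $\A_r:=r\diag(1,0,\dots,0,-1)$ belongs to $\mathcal G_p$, and its extreme eigenvalues are simple. As $r\to\infty$, first-order perturbation gives $H(\Y_{\A_r})\to\sigma_p(\G^\circ_{11}+\G^\circ_{pp})$ almost surely. This limit is normal with mean zero and variance $\sigma_p^2L^2$, so $\beta(\A_r)\to\alpha$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, G.\,W., Guionnet, A. and Zeitouni, O. (2010). \emph{An Introduction to Random Matrices}. Cambridge University Press.

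Anderson, T.\,W. and Stephens, M.\,A. (1972). Tests for randomness of directions against equatorial and bimodal alternatives. \emph{Biometrika} 59, 613--621.

Benigni, L. (2021). Fermionic eigenvector moment flow. \emph{Probab. Theory Related Fields} 179, 733--775.

Bingham, C. (1974). An antipodally symmetric distribution on the sphere. \emph{Ann. Statist.} 2, 1201--1225.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

Brady, Z. (2011). Inequalities and higher order convexity. arXiv:1108.5249.

C\^{\i}rtoaje, V. (2007). The equal variable method. \emph{J. Inequal. Pure Appl. Math.} 8, Article 15.

Cutting, C., Paindaveine, D. and Verdebout, T. (2020). On the power of axial tests of uniformity on spheres. \emph{Electron. J. Stat.} 14, 2123--2154. arXiv:1910.09391.

Cutting, C., Paindaveine, D. and Verdebout, T. (2022). Testing uniformity on high-dimensional spheres: the non-null behaviour of the Bingham test. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 58, 567--602.

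Das Gupta, S., Anderson, T.\,W. and Mudholkar, G.\,S. (1964). Monotonicity of the power functions of some tests of the multivariate linear hypothesis. \emph{Ann. Math. Statist.} 35, 200--205.

Dyson, F.\,J. (1962). A Brownian-motion model for the eigenvalues of a random matrix. \emph{J. Math. Phys.} 3, 1191--1198.

Eaton, M.\,L. and Perlman, M.\,D. (1974). A monotonicity property of the power functions of some invariant tests for MANOVA. \emph{Ann. Statist.} 2, 1022--1028.

Hall, R.\,L., Kanter, M. and Perlman, M.\,D. (1980). Inequalities for the probability content of a rotated square and related convolutions. \emph{Ann. Probab.} 8, 802--813.

Jiang, T. and Pham, T. (2025). Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444.

John, S. (1971). Some optimal multivariate tests. \emph{Biometrika} 58, 123--127.

Kamae, T., Krengel, U. and O'Brien, G.\,L. (1977). Stochastic inequalities on partially ordered spaces. \emph{Ann. Probab.} 5, 899--912.

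Kuriki, S. and Takemura, A. (2004). Tail probabilities of the limiting null distributions of the Anderson--Stephens statistics. \emph{J. Multivariate Anal.} 89, 261--291.

Mardia, K.\,V. and Jupp, P.\,E. (2000). \emph{Directional Statistics}. Wiley.

Mudholkar, G.\,S. (1966). The integral of an invariant unimodal function over an invariant convex set---an inequality and applications. \emph{Proc. Amer. Math. Soc.} 17, 1327--1333.

Pham, T. (2026). Exact detection threshold of the packing test. arXiv:2608.00445.

Pinelis, I. (2014). Schur$^2$-concavity properties of Gaussian measures, with applications to hypotheses testing. \emph{J. Multivariate Anal.} 124, 384--397.

R\"osler, M. (1998). Generalized Hermite polynomials and the heat equation for Dunkl operators. \emph{Comm. Math. Phys.} 192, 519--542.

\emph{Stochastic monotonicity of noncentral Wishart eigenvalues}. Preprint, arXiv:2612.44485.

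Tracy, C.\,A. and Widom, H. (1996). On orthogonal and symplectic matrix ensembles. \emph{Comm. Math. Phys.} 177, 727--754.

Whitmore, G.\,A. (1970). Third-degree stochastic dominance. \emph{Amer. Econ. Rev.} 60, 457--459.

Woodcock, N.\,H. (1977). Specification of fabric shapes using an eigenvalue method. \emph{Geol. Soc. Amer. Bull.} 88, 1231--1236.
\endgroup

\end{document}
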